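# Learning conditional generative models in total variation without hidden activations

Claude

*Autonomous unpublished manuscript*

## Abstract

A feed-forward conditional generative model passes a prompt $x$ through ReLU layers, each of which adds fresh Gaussian noise. Jalal et al. showed that such a model can be learned in total variation under any prompt distribution, provided that the learner sees every hidden activation. They gave no bound on the running time.

We give a polynomial-time algorithm that sees no activations. From input-output pairs, with one output per prompt, it learns the two-layer model $y=A\phi(Wx+b+\eta)+\xi$ in total variation whenever $A$ has full column rank. The cost is polynomial in the dimensions, the inverse accuracy and the signal-to-noise ratios. The prompt distribution and hidden weights are otherwise arbitrary, and the parameters need not be identifiable. The result extends to networks of any depth when each layer emits a sufficiently sharp image through an unknown linear map. Without the rank condition, the problem is as hard as learning parity with noise.

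## 1 Introduction

The user of a generative model submits a prompt $x$ and receives a random output $y$. The activations, and the noise injected into them, stay inside the network. Can $p(y\mid x)$ be learned efficiently from what the user sees?

Jalal, Kang, Uppal, Ramchandran and Price [1] formulate this problem with an arbitrary prompt distribution $\mathcal D$ and the error measure

$$d(\widehat p,p):=\mathbb E_{x\sim\mathcal D}\big[d_{TV}(\widehat p(\cdot\mid x),p(\cdot\mid x))\big].$$

They bound the sample complexity of maximum likelihood for one layer. For deeper networks they require the hidden activations, and they name the removal of this requirement as an important open direction.

**Main Result: 2-Layer Networks.** The first model with a hidden layer is

$$y=A\,\phi(Wx+b+\eta)+\xi,\qquad \eta\sim\mathcal N(0,I_m),\quad \xi\sim\mathcal N(0,I_d). \tag{1}$$

Here $x\in\mathbb R^k$, $y\in\mathbb R^d$, $\phi$ is the coordinate-wise ReLU, and $x,\eta,\xi$ are independent. The parameters $A,W,b$ and the width $m$ are unknown. Unequal, unknown variances of the hidden noise can be absorbed into the parameters.

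**Theorem 1.1** (Informal version of Theorem 4.2). *Suppose the $m$ singular values of $A$ lie in $[1/R,R]$ and $\mathbb E\|Wx+b\|^2\le R^2$. Then (1) can be learned to TV error $\varepsilon$ with $\mathrm{poly}(k,d,R,1/\varepsilon)$ samples and time, for every such distribution of $x$.*

There are three obstacles.

- A prompt may never repeat, and $\mathcal D$ has no usable structure, so conditional moments cannot be estimated directly.
- Regression is not enough. The noise passes through the ReLU, so the covariance and shape of $p(y\mid x)$ depend on which neurons are active.
- Neurons may be dead, always active, or active on the same prompts. Then $A$ cannot be recovered at all.

**Multilayer Networks Given Images.** Progressive generators [2] turn each hidden layer into an image by a linear map. These images can replace the activations in the multilayer theorem of [1].

**Theorem 1.2** (Informal version of Theorem 4.6). *Suppose each layer of a noisy ReLU network of depth $L$ emits a noisy image through an unknown injective linear map. The law of the images given $x$ can be learned in TV in polynomial time for every fixed $L$. If the images are sufficiently sharp, the time is also polynomial in $L$.*

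### 1.1 Proof Approach

Write $h=\phi(Wx+b+\eta)$ and $z=Ah$. Since $\xi$ has a known law, we can estimate joint moments of $(x,z)$.

**Equations for a neuron.** We integrate by parts in the hidden noise, which needs no knowledge of $\mathcal D$. Let $a$ be a column of $A$, $u$ its dual vector, and $w$ the incoming weights of that neuron, with the bias included. For every polynomial $p(x,z)$,

$$s_p(a,u,w):=\mathbb E\Big[(u\cdot z)^2\big(a\cdot\nabla_zp-(u\cdot z-w\cdot x)\,p\big)+2(u\cdot z)\,p\Big] \tag{2}$$

vanishes. These are cubic equations in $(a,u,w)$ whose coefficients can be estimated.

**Isolating pairs of neurons.** The main step is a converse. For an arbitrary triple, let $\alpha$ and $\beta$ be the coordinates of $a$ and $u$ in the hidden basis. We construct a test $p$ of degree 16 for which, exactly and under every $\mathcal D$,

$$s_p=240\,\beta_j^2\alpha_l\;\mathbb E\big[h_j^5\,\mathbf 1_{h_l=0}\big].$$

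Thus a polynomial of constant degree detects the event that one neuron is on while another is off. With two companion identities, this shows that a solution can mix only neurons that switch on together, apart from neurons that are almost never on. The argument also applies to a semidefinite relaxation of the equations.

**From the relaxation to a sampler.** One random eigendecomposition recovers the hidden basis up to rotations within groups of neurons that switch together. These rotations preserve Gaussian noise, so they do not affect the distribution. Each coordinate is then learned by two convex programs.

## 2 Contributions

1. We give what is, to our knowledge, the first polynomial-time algorithm that learns a conditional generative model with a hidden noisy ReLU layer in TV under an arbitrary prompt distribution.
2. We learn deep progressive generators without the activations required by [1] and without the sparsity required by [3].
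3. We show that hidden noise makes $A$ efficiently recoverable whenever the neurons are sometimes active and have distinct activation patterns. This is false for noiseless networks.

## 3 Related Work

**Distributional learning.** One-layer ReLU generators are studied in [4, 1]. Allen-Zhu and Li [3] learn deterministic generators of constant depth from images at every resolution, assuming sparse and weakly correlated activations. Chen, Li and Li [5] prove statistical-query hardness for general generators with one hidden layer. Statistical rates for neural conditional generators appear in [6], without a polynomial-time guarantee.

**Two-layer regression.** The closest algorithms concern $y=A\phi(Wx)+\xi$ with $A$ of full column rank and no hidden noise. Bakshi, Jayaram and Woodruff [7] obtain polynomial time for Gaussian or symmetric inputs, and time $n^{O(m)}$ on $n$ arbitrary noiseless examples. Ge, Kuditipudi, Li and Wang [8] require symmetric inputs and a nondegenerate "distinguishing matrix". The plan of finding neurons through polynomial equations follows their "pure neuron detector". Our equations come from the hidden noise, whereas theirs come from input symmetry. Recent polynomial-time algorithms for positive sums of ReLUs [9, 10] assume Gaussian inputs.

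**Tools.** Moment recursions for censored Gaussians go back to Amemiya [11]. Stein's identity is applied to a known input density in [12]. That an auxiliary variable can make a mixing identifiable is a theme of independent component analysis [13]. Our test polynomials adapt the classical Rodrigues formula. Rounding by a random contraction follows [14], and the convex loss used for the gates is the matching loss of [15].

## 4 Main Results

Running time counts operations on real numbers, with Gaussian sampling and symmetric eigendecomposition as primitives. Errors are bounded in expectation over the training data and the algorithm's randomness.

Our samplers are built from *gated layers*

$$G(x,g)=\widehat A\,\widehat h,\qquad \widehat h_r=(\widehat v_r\cdot x+g_r)\,\mathbf 1[\widehat w_r\cdot x+g_r>0],\qquad g\sim\mathcal N(0,I_d).$$

When $\widehat v_r=\widehat w_r$, coordinate $r$ is an ordinary noisy ReLU.

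### 4.1 Two-Layer Case

**Assumption 4.1.** *For a known $R\ge1$, the matrix $A\in\mathbb R^{d\times m}$ has rank $m$ and singular values in $[1/R,R]$, and $\mathbb E\|Wx+b\|^2\le R^2$.*

**Theorem 4.2.** *Under Assumption 4.1, there is an algorithm that uses $\mathrm{poly}(k,d,R,1/\varepsilon)$ time and i.i.d. samples from (1), and returns a polynomial-time sampler $\widehat p$ with $\mathbb E\,d(\widehat p,p)\le\varepsilon$.*

The theorem rests on the following lemma, proved in Appendix A. The lemma needs only indirect access to the input of the layer, which will let us apply it inside a deep network. We write $\Phi$ for the standard normal distribution function.

**Lemma 4.3.** *There are absolute constants $C_1,N_0$ such that the following holds for $N\ge N_0$ and $\delta=N^{-C_1}$. Let $x=(1,x')\in\mathbb R^{1+k}$, $W=(b,W')$ and $z=A\phi(Wx+\eta)$, with $\eta\sim\mathcal N(0,I_m)$ independent of $x$. Suppose $A$ has rank $m$ and singular values in $[1/N,N]$, and*

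$$k,d\le N,\qquad \mathbb E\|x\|^{40}\le N^{40},\qquad \|b\|\le N,\qquad \|W'\|\le\rho\le N.$$

*Put $\mathcal W=[-N,N]\times\{w':\|w'\|\le\rho\}$. Suppose we are given $N$, $\rho$ and*

*(a) every moment of $(x,z)$ of degree at most 19, to within $\delta$;*

*(b) a routine that, for any $w\in\mathcal W$, returns a fresh random vector with second moment at most $N^4$ and mean within $\delta$ of $\mathbb E[\Phi(w\cdot x)x]$.*

*Then in time $N^{O(1)}$ we can compute a gated layer $G$ with $\widehat v_r,\widehat w_r\in\mathcal W$ and $\|\widehat A\|\le N^{O(1)}$ such that, with probability at least $1-1/N$,*

$$\mathbb E\|z-G(x,g)\|^2\le N^{-2}$$

*for some standard Gaussian $g$ that is a linear function of $\eta$ and independent auxiliary Gaussians.*

The same algorithm recovers the output weights when the activation patterns differ.

**Corollary 4.4.** *Suppose in addition that each neuron is active with probability at least $\kappa$, and that for each pair of neurons, exactly one is active with probability at least $\kappa$. With $\mathrm{poly}(k,d,R,1/\varepsilon,1/\kappa)$ samples and time, with probability $1-\varepsilon$, each column of $A$ is within $\varepsilon$ of a distinct column of $\widehat A$.*

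Hidden noise is essential here. Without it, take two prompts with activations $(1,1)$ and $(1,0)$. A second network with activations $(1,0)$ and $(0,1)$ and output columns $A_1+A_2$ and $A_1$ produces the same data.

**Lower Bounds.** The rank condition cannot simply be dropped. The following is proved in Appendix C.

**Proposition 4.5.** *Suppose Theorem 4.2 held for $d=1$ and $m\le4k$, with the conditions on $A$ replaced by $\|A\|\le R$. Then learning parity with noise, at any constant noise rate below $1/2$, would be solvable in polynomial time.*

### 4.2 Extension to Multi-Layer Generative Models

Let $h_0=x$ and, for $1\le\ell\le L$,

$$h_\ell=\phi(W_\ell h_{\ell-1}+b_\ell+\eta_\ell),\qquad y_\ell=A_\ell h_\ell+\xi_\ell, \tag{3}$$

where all the noises are independent standard Gaussians. The learner sees only $(x,y_1,\dots,y_L)$.

**Theorem 4.6.** *Suppose all dimensions in (3) are at most $d$, each $A_\ell$ has full column rank and singular values in $[1/R,R]$, $\|W_\ell\|,\|b_\ell\|\le R$, and $\mathbb E\|h_\ell\|^{40}\le R^{40}$ for $0\le\ell\le L$. Then $p(y_1,\dots,y_L\mid x)$ can be learned to expected TV error $\varepsilon$ with samples and time*

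*(i) $\mathrm{poly}(d,L,R,1/\varepsilon)$, if $\|W_{\ell+1}A_\ell^+\|\le1/2$ for $1\le\ell<L$;*

*(ii) $(2dR/\varepsilon)^{2^{O(L)}}$ in general.*

Here $A_\ell^+$ is the pseudoinverse. The condition in (i) says that the image noise, expressed in the next layer's pre-activations, is at most half the noise injected there. It holds if $\sigma_{\min}(A_\ell)\ge2\|W_{\ell+1}\|$. Both theorems and the corollary are proved in Appendix B.

**Comparison to [1] and [3].** The multilayer theorem of [1] observes each $h_\ell$ itself. The algorithm of [3] observes images, but needs constant depth, orthonormal read-out columns and sparse activations, and its guarantee is in Wasserstein distance. Jalal et al. point out that sparsity is what lets [3] avoid activations. Theorem 4.6 shows that injected noise can serve this purpose for dense and strongly dependent activations.

## 5 Limitations

Our bounds are polynomial in $R$, whereas the sample bounds of [1] do not depend on the scale of $Wx$. We need the hidden noise to be independent across neurons. We also need the output noise covariance to be known, so that it can be whitened. In [1] both covariances are general and unknown.

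The exponents of our polynomials are large, and the output is a gated network, which need not be a ReLU network. Beyond one hidden layer we use an image from every layer. We do not give an efficient algorithm that uses only the last one.

## 6 Conclusions

Noise injected before a ReLU leaves an exact signature in the low-degree moments of the output, under every prompt distribution. When the output map is injective, this signature determines enough of the hidden layer to reproduce the conditional distribution in polynomial time.

## A Proof of Lemma 4.3

### A.1 Conventions and algorithm

**Error scales.** Let $\tau=N^{-C_0}$. The letters $C,c$ denote positive absolute constants that do not depend on $C_0$ or $C_1$. A quantity is *small* if its magnitude is at most $N^C\tau^c$, and *negligible* if it is at most $(N/\tau)^C\delta^c$.

The proof uses a fixed number of such estimates. We first choose $C_0$ so that every small quantity is at most $N^{-2}$. We then choose $C_1$ so that every negligible quantity is at most $\tau$. Finally we choose $N_0$ large, in particular so that $\Phi(-N)\le\tau$. All moments of $(x,h,z)$ of order at most 40 are bounded by $N^C$, which we use freely with Cauchy–Schwarz.

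**Padding.** Append to $A$ an orthonormal basis of the orthogonal complement of its range. Give the new neurons the value $h_j\equiv0$ and the weights $W_j=0$. Extend $\eta$ to $\mathbb R^d$ by independent Gaussians that do not affect $h$. Now $z=Ah$ with $\|A\|,\|A^{-1}\|\le N$.

Write $A_j$ for the columns of $A$ and $t_j=W_j\cdot x$. Given $x$, the $h_j$ are independent.

**Pseudo-expectations.** Consider the linear functionals $\widetilde{\mathbb E}$ on polynomials of degree at most 24 in $(a,u,w)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{1+k}$ that satisfy

- $\widetilde{\mathbb E}1=1$;
- $\widetilde{\mathbb E}F^2\ge0$ whenever $\deg F\le12$;
- $|\widetilde{\mathbb E}F|\le N^{24}$ for every monomial $F$.

They form a convex body of dimension $N^{O(1)}$, which contains a ball of radius $N^{-C}$ around the standard Gaussian moments. Convex quadratics can therefore be approximately minimized over it in polynomial time [16].

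**Algorithm.** Let $\widehat s_p$ be (2) computed from the estimated moments.

1. Find $\widetilde{\mathbb E}$ that minimizes, to within $\delta^2$,
$$J=\sum_p\widetilde{\mathbb E}\,\widehat s_p^{\,2}+\widetilde{\mathbb E}(a\cdot u-1)^2+\big\|d\,\widetilde{\mathbb E}[au^T]-I\big\|_F^2,$$
where $p$ ranges over the monomials in $(x,z)$ of degree at most 16.
2. Let $M$ be the estimate of $\mathbb E[zz^T]$ plus $d\delta I$. Set
$$Q=d\,\widetilde{\mathbb E}[uu^T],\quad \bar a=Q^{1/2}a,\quad \bar u=M^{1/2}u,\quad X(\Gamma)=d\,\widetilde{\mathbb E}\big[(\bar u^T\Gamma\bar u)\,\bar a\bar a^T\big].$$
3. Draw $\Gamma\in\mathbb R^{d\times d}$ with independent standard Gaussian entries. Let $E$ be an orthogonal matrix of eigenvectors of $X(\Gamma)$, and set $\widehat A=Q^{-1/2}E$. Choose the signs of the columns so that each coordinate of $\zeta:=\widehat A^{-1}z$ has nonnegative estimated mean.
4. Fit $\widehat v_r,\widehat w_r$ to each coordinate $\zeta_r$ as in Section A.5.

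### A.2 Three exact identities

Let $\alpha=A^{-1}a$, $\beta=A^Tu$ and $U=\beta\cdot h=u\cdot z$. Then $a\cdot\nabla_z=\alpha\cdot\nabla_h$ and $a\cdot u=\alpha\cdot\beta$.

For a polynomial $P(s)$, define $SP=(s-t)P-P'$, and put $H_r=S^r(s^5)$ for $0\le r\le4$. We write $H_r(h_j)$ for its value at $s=h_j$, $t=t_j$. This is a polynomial in $(x,z)$ of degree at most $5+r$, with coefficients at most $N^C$.

**Lemma A.1.** *If $a=A_j$, $u$ is row $j$ of $A^{-1}$ and $w=W_j$, then $s_p=0$ for every $p$. For arbitrary $(a,u,w)$ and $j\ne l$,*

$$s_{H_2(h_j)H_4(h_l)}=240\,\beta_j^2\alpha_l\,\mathbb E[h_j^5\mathbf 1_{h_l=0}], \tag{4}$$

$$s_{H_3(h_j)}=6\,\beta_j^2(\alpha_j-\beta_j)\,\mathbb E[h_j^5], \tag{5}$$

$$s_{H_2(h_j)H_1(h_l)}=\big(2\beta_j^2(\alpha_l-\beta_l)+4\beta_j\beta_l(\alpha_j-\beta_j)\big)\,\mathbb E[h_j^5h_l^5]. \tag{6}$$

*Proof.* Condition on $x$ and on all neurons but one, which we call $h$. Its law has an atom at zero and, unless it is a padding neuron, the density $\Phi'(s-t)$ on $s>0$. If $F(0)=0$, integration by parts gives

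$$\int_0^\infty F'P\,\Phi'(s-t)\,ds=\int_0^\infty F\,(SP)\,\Phi'(s-t)\,ds,$$

$$\int_0^\infty (SF)P\,\Phi'(s-t)\,ds=\int_0^\infty FP'\,\Phi'(s-t)\,ds.$$

At a true triple, the integrand of (2) is $-S(s^2p)$ at $s=h_j$. It vanishes at zero and has integral zero by the second formula. This proves the first claim.

The polynomial $H_r$ is divisible by $s^{5-r}$, and $H_4'(0)=120$. The two formulas therefore give the conditional identities

$$\mathbb E[H_r(h)P(h)]=\mathbb E[h^5P^{(r)}(h)], \tag{7}$$

$$\mathbb E[H_r'(h)P(h)]=\mathbb E[h^5(SP)^{(r)}(h)]+120\cdot\mathbf 1_{r=4}\,\Pr[h=0]\,P(0). \tag{8}$$

In general the integrand of (2) is

$$U^2\,\alpha\cdot\nabla_hp-(U^3-U^2\,w\cdot x-2U)\,p.$$

For (4), integrate over $h_l$ first. Polynomials of degree at most three have zero fourth derivative, so only the atom in (8) survives. This leaves $120\,\alpha_l\,\mathbb E[\mathbf 1_{h_l=0}U^2H_2(h_j)]$. Now apply (7) to $h_j$, using $\partial_j^2U^2=2\beta_j^2$.

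For (5) and (6), there is no atom term, and (7) and (8) take three derivatives in total. Only the terms cubic in $h$ survive. They give, respectively,

$$\mathbb E[h_j^5]\;\partial_j^3\big(U^2(\alpha_jh_j-U)\big),\qquad \mathbb E[h_j^5h_l^5]\;\partial_j^2\partial_l\big(U^2(\alpha_jh_j+\alpha_lh_l-U)\big).$$

Expanding the derivatives proves both identities. $\square$

### A.3 Consequences for the relaxation

Write $\|F\|_*=(\widetilde{\mathbb E}F^2)^{1/2}$, and write $F\approx F'$ if $\|F-F'\|_*$ is negligible. For numbers, vectors and matrices, $\approx$ means that the difference is negligible. We use two rules for polynomials with coefficients at most $(N/\tau)^C$.

**(R1)** If $F\approx0$ and $\deg F,\deg K\le4$, then $FK\approx0$ and $\widetilde{\mathbb E}[FK]\approx0$. Indeed, Cauchy–Schwarz gives $\|FK\|_*^2\le\|F\|_*\|FK^2\|_*$.

**(R2)** Let $F,K$ be linear, $\lambda\in[0,1]$, and $r$ a constant. If $\lambda^rF^2K\approx0$, then $\lambda FK\approx0$. Indeed, $\|FK\|_*^2\le\|F^2K\|_*\|K\|_*$, so $\lambda^r\|FK\|_*^2$ is negligible, and hence so is $(\lambda\|FK\|_*)^{r+2}$.

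By Lemma A.1, the uniform distribution on the $d$ true triples has $J\le N^C\delta^2$. The computed functional therefore satisfies

$$s_p\approx0,\qquad \alpha\cdot\beta\approx1,\qquad d\,\widetilde{\mathbb E}[\alpha\beta^T]\approx I, \tag{9}$$

for all the tests $p$ in (4)–(6).

Define

$$\pi_j=\Pr[h_j>0],\qquad \pi_{jl}=\Pr[h_j>0,h_l>0],\qquad q_{jl}=\Pr[h_j>0,h_l=0].$$

Form a graph on the neurons and one extra vertex that is never active. Join two vertices if the probability that exactly one is active is at most $\tau$. Neurons in the component of the extra vertex are *silent*. The other components are *blocks*, and their neurons are *live*.

A live neuron has $\pi_j>\tau$, and a silent neuron has $\pi_j\le d\tau$. Two neurons in one block differ in activity with probability at most $d\tau$. The graph is used only in the analysis.

**Lemma A.2.** *For all $j,l$,*

$$q_{jl}\,\beta_j\alpha_l\approx0,\qquad \pi_j\pi_l\,\beta_j(\alpha_l-\beta_l)\approx0. \tag{10}$$

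*If $j$ belongs to a block $B$, then*

$$\beta_j\alpha_l\approx\mathbf 1_{l\in B}\,\beta_j\beta_l. \tag{11}$$

*Proof.* Since $\Pr[0<h_j<s]\le s$, the expectations in (4)–(6) are at least $(q_{jl}/2)^6$, $(\pi_j/2)^6$ and $(\pi_{jl}/3)^{11}$, respectively.

By (9) and (R2), identity (4) gives the first part of (10), which is trivial for $j=l$. Identity (5) gives

$$\pi_j\beta_j(\alpha_j-\beta_j)\approx0. \tag{12}$$

This covers the second part when $j=l$.

Let $j\ne l$. Since $\pi_{jl}\le\pi_j$, (12) removes the second term of (6), and (R2) gives

$$\pi_{jl}\beta_j(\alpha_l-\beta_l)\approx0.$$

By (12) for $l$ and the first part of (10),

$$q_{jl}\pi_l\beta_j\beta_l^2\approx q_{jl}\pi_l\beta_j\beta_l\alpha_l\approx0.$$

So $q_{jl}\pi_l\beta_j\beta_l\approx0$ by (R2), and hence $q_{jl}\pi_l\beta_j(\alpha_l-\beta_l)\approx0$. As $\pi_j=\pi_{jl}+q_{jl}$, this proves (10).

For $l\in B$, (11) follows from (10) because $\pi_j,\pi_l>\tau$. For $l\notin B$, we have $q_{jl}+q_{lj}>\tau$. If $q_{jl}>\tau/2$, use the first part of (10). Otherwise $\pi_l\ge q_{lj}>\tau/2$, and (10) gives $\beta_j\alpha_l\approx\beta_j\beta_l\approx\beta_l\alpha_j\approx0$. $\square$

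### A.4 Rounding

**Lemma A.3.** *We have $\|\widehat A\|,\|\widehat A^{-1}\|\le N^C$. With probability at least $1-2\tau$, after renumbering the columns of $\widehat A$, there is an orthogonal matrix $O$ such that:*

- *$O$ preserves the coordinates of each block and is the identity on the silent coordinates;*
- *every live column of $\widehat A^{-1}A-O$ is negligible.*

*Proof.* **Whitening.** The moment bounds give $Q\preceq N^CI$. For a unit vector $e$, the bound on $J$ gives

$$\tfrac12\le d\,\widetilde{\mathbb E}[(e\cdot a)(e\cdot u)]\le d\,\|e\cdot a\|_*\|e\cdot u\|_*.$$

Hence $Q\succeq N^{-C}I$, which proves the norm bounds.

Put $f_j=Q^{1/2}A_j$, so that $\bar a=\sum_l\alpha_lf_l$ and $f_j\cdot f_l=d\,\widetilde{\mathbb E}[\beta_j\beta_l]$. By (9) and (10),

$$\pi_j\pi_l\,(f_j\cdot f_l-\mathbf 1_{j=l})\approx0. \tag{13}$$

So the live $f_j$ are orthonormal up to negligible error. Let $\Pi_B$ be the orthogonal projection onto the span of $\{f_j:j\in B\}$.

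**Each block is nearly invariant.** Fix $i\in B$, and let

$$F=\bar a\cdot f_i-\beta_i=(\alpha_i-\beta_i)+\sum_l\alpha_l\,(f_l\cdot f_i-\mathbf 1_{l=i}).$$

We claim that $\pi_j\beta_jF\approx0$ for every $j$. For the first term, use (10) and $\pi_i>\tau$. For term $l$ of the sum, use $\pi_j\le q_{jl}+\pi_l$, then apply (10) to the part with $q_{jl}$ and (13) to the part with $\pi_l$.

Next, $\mathbb E[zz^T]\preceq M\preceq\mathbb E[zz^T]+2d\delta I$ and

$$\mathbb E[hh^T]\preceq d\,\mathrm{diag}(\mathbb Eh_j^2)\preceq N^C\mathrm{diag}(\sqrt{\pi_j}).$$

Therefore

$$\sum_r\|\bar u_rF\|_*^2\le N^C\sum_j\sqrt{\pi_j}\,\|\beta_jF\|_*^2+N^C\delta,$$

which is negligible. For any $\Gamma$ with $\|\Gamma\|_F\le d/\tau$, (R1) and (11) now give

$$X(\Gamma)f_i\approx d\,\widetilde{\mathbb E}[(\bar u^T\Gamma\bar u)\beta_i\,\bar a]\approx d\sum_{l\in B}\widetilde{\mathbb E}[(\bar u^T\Gamma\bar u)\beta_i\beta_l]\,f_l.$$

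Thus

$$(I-\Pi_B)X(\Gamma)\Pi_B\approx0. \tag{14}$$

**Each block can be shifted separately.** We have $\mathrm{Var}(h_j\mid x)\ge\mathrm{Cov}(h_j,\eta_j\mid x)^2=\Pr[h_j>0\mid x]^2$. Conditional independence and Jensen's inequality give $\mathbb E[hh^T]\succeq\mathrm{diag}(\pi_j^2)$, so $M\succeq\pi_j^2A_jA_j^T$.

For live $j$ we can therefore write $A_j=M^{1/2}\gamma_j$ with $N^{-C}\le\|\gamma_j\|\le1/\tau$. Let $\Gamma_B=\sum_{j\in B}\gamma_j\gamma_j^T$. Then

$$N^{-C}\le\|\Gamma_B\|_F\le d/\tau^2,\qquad \bar u^T\Gamma_B\bar u=\sigma_B:=\sum_{j\in B}\beta_j^2.$$

By (11), $\sigma_B\alpha_l\approx\mathbf 1_{l\in B}\,\sigma_B\beta_l$. For $l\in B$, (11) and (9) give $\sigma_B\beta_l\approx\beta_l(\alpha\cdot\beta)\approx\beta_l$. Using (9) once more,

$$X(\Gamma_B)=\sum_{l,l'}d\,\widetilde{\mathbb E}[\sigma_B\alpha_l\alpha_{l'}]\,f_lf_{l'}^T\approx\sum_{l\in B}f_lf_l^T\approx\Pi_B. \tag{15}$$

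**Separating the spectra.** With probability at least $1-\tau$, the random matrix has $\|\Gamma\|_F\le d/\tau$. For a fixed block, decompose it orthogonally as $\Gamma=\Gamma'+s\,\Gamma_B/\|\Gamma_B\|_F$, where $s\sim\mathcal N(0,1)$ is independent of $\Gamma'$. By (14), (15) and the symmetry of $X(\Gamma')$,

$$X(\Gamma)\approx X_B:=\Pi_BX(\Gamma')\Pi_B+(I-\Pi_B)X(\Gamma')(I-\Pi_B)+\frac{s}{\|\Gamma_B\|_F}\Pi_B.$$

The variable $s$ translates the spectrum of $X_B$ on the range of $\Pi_B$ and leaves its spectrum on the complement fixed. The two spectra come within $\theta:=\tau^3/d^4$ of each other with probability at most $d^2\theta\|\Gamma_B\|_F\le\tau/d$. By a union bound, with probability at least $1-\tau$ this happens for no block.

Let $e$ be a column of $E$, with eigenvalue $\lambda$. Then $(X_B-\lambda I)e\approx0$, and $\lambda$ is at least $\theta/2$ away from one of the two spectra. Hence $\Pi_Be\approx0$ or $\Pi_Be\approx e$.

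Taking the trace of $\Pi_B$ shows that exactly $|B|$ columns are of the second kind. By (13), different blocks receive different columns. Number these columns by the elements of $B$, and number the remaining columns by the silent neurons.

Column $j\in B$ of $\widehat A^{-1}A$ is $E^Tf_j$, which is negligible outside $B$. By (13), the $B\times B$ submatrix has Gram matrix $\approx I$. Take its orthogonal polar factor as the corresponding block of $O$. $\square$

### A.5 Learning the coordinates

Assume the conclusion of Lemma A.3, and set $g=O\eta$. This is a standard Gaussian independent of $x$.

**Lemma A.4.** *For each $r$ there are $v,w\in\mathcal W$ and a variable $\zeta^\circ=(v\cdot x+g_r)\chi$ such that $\mathbb E(\zeta_r-\zeta^\circ)^2$ is small and one of the following holds:*

- *(ReLU) $v=w$ and $\chi=\mathbf 1[w\cdot x+g_r>0]$;*
- *(hard gate) $\chi=\mathbf 1[w\cdot x>0]$ and $\mathbb E\,\Phi(-|w\cdot x|)\le\tau$.*

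*Proof.* A silent neuron vanishes with probability at least $1-d\tau$, so its second moment is small. By Lemma A.3, $\mathbb E\|\zeta-Oh\|^2$ is small. It remains to approximate $(Oh)_r$.

If $r$ is silent, take $\zeta^\circ=0$. This is a hard gate with $v=0$ and $w=(-N,0)$.

Suppose $\{r\}$ is a block. If $O_{rr}=1$, then $(Oh)_r=h_r$ is of ReLU type. If $O_{rr}=-1$, the choice of signs in step 3 forces $\mathbb Eh_r$ to be small. Then $\mathbb Eh_r^2\le(\mathbb Eh_r\,\mathbb Eh_r^3)^{1/2}$ is small, and we again take $\zeta^\circ=0$.

Finally, suppose $r\in B$ with $|B|\ge2$. Choose adjacent $j,l\in B$. By conditional independence,

$$\tau\ge\mathbb E\big[\Phi(t_j)\Phi(-t_l)+\Phi(-t_j)\Phi(t_l)\big]\ge\mathbb E\,\Phi(-|t_j|).$$

The last quantity is the probability that $\mathbf 1[h_j>0]\ne\mathbf 1[t_j>0]$. So, outside an event of probability $(d^2+1)\tau$, every neuron of $B$ is active exactly when $t_j>0$. Take $w=W_j$ and let $v$ be row $r$ of $OW$, which lies in $\mathcal W$. Outside that event, $(Oh)_r=\zeta^\circ$. $\square$

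In both cases $\Pr\big[\chi\ne\mathbf 1[w\cdot x+g_r>0]\big]\le\tau$, and Gaussian integration by parts gives

$$\mathbb E[(\zeta^\circ)^3-2\zeta^\circ\mid x]=(v\cdot x)\,\mathbb E[(\zeta^\circ)^2\mid x],\qquad \mathbb E[\zeta^\circ(\zeta^\circ-v\cdot x)\mid x]=\mathbb E[\chi\mid x]. \tag{16}$$

By Lemma A.4, the estimated moments of $(x,\zeta_r)$ of degree at most four are within a small error of those of $(x,\zeta^\circ)$. The algorithm does not need to know which case holds.

**The linear part.** By (16),

$$L_1(v'):=\mathbb E[(\zeta^\circ)^2(v'\cdot x)^2]-2\,\mathbb E\big[((\zeta^\circ)^3-2\zeta^\circ)\,v'\cdot x\big]$$

equals $\mathbb E[(\zeta^\circ)^2((v'-v)\cdot x)^2]$ plus a constant. Substitute the estimated moments, project the Hessian onto the positive semidefinite cone, and minimize over $\mathcal W$ to within $\tau$. These substitutions change the objective by a uniformly small amount.

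The result $\widehat v$ therefore makes $\mathbb E[(\zeta^\circ)^2\Delta^2]$ small, where $\Delta=(\widehat v-v)\cdot x$. Since $\Pr[|v\cdot x+g_r|<s\mid x]\le s$,

$$\mathbb E[\chi\Delta^2]\le s^{-2}\,\mathbb E[(\zeta^\circ)^2\Delta^2]+s\,\mathbb E\Delta^2.$$

Optimizing over $s$ shows that $\mathbb E[\chi\Delta^2]$ is small.

**The gate.** Let $\mu$ be the estimate of $\mathbb E[\zeta_r(\zeta_r-\widehat v\cdot x)x]$. The vector $\mathbb E[\zeta^\circ\Delta\,x]$ is small, so by (16), $\mu$ is within a small error of $\mathbb E[\Phi(w\cdot x)x]$.

Let $\Psi$ be an antiderivative of $\Phi$, and consider the convex function

$$L_2(w')=\mathbb E\big[\Psi(w'\cdot x)-\Phi(w\cdot x)\,w'\cdot x\big].$$

The output of routine (b) at $w'$, minus $\mu$, estimates $\nabla L_2(w')$ with small bias and second moment at most $N^C$. Run $\lceil1/\tau\rceil$ steps of averaged projected stochastic gradient descent on $\mathcal W$. The output $\widehat w$ has small expected excess loss. By Markov's inequality, the excess loss is small except with small probability.

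Since $\Phi$ is increasing and 1-Lipschitz,

$$L_2(\widehat w)-L_2(w)\ge\tfrac12\,\mathbb E\big(\Phi(\widehat w\cdot x)-\Phi(w\cdot x)\big)^2.$$

Hence $\widehat\chi=\mathbf 1[\widehat w\cdot x+g_r>0]$ differs from $\chi$ with probability at most $\mathbb E|\Phi(\widehat w\cdot x)-\Phi(w\cdot x)|+\tau$, which is small.

**Putting everything together.** We have

$$\widehat h_r-\zeta^\circ=\chi\Delta+(\widehat\chi-\chi)(\widehat v\cdot x+g_r),$$

and both terms have small second moment. Summing over $r$ and using $\|\widehat A\|\le N^C$ shows that $\mathbb E\|z-G(x,g)\|^2$ is small. The total failure probability is also small. This proves Lemma 4.3. $\square$

## B Proofs of the Theorems

For the monic Hermite polynomials, $\mathbb E[\mathrm{He}_r(s+\xi)]=s^r$ when $\xi\sim\mathcal N(0,1)$. Replacing each power of a noiseless image coordinate by the corresponding Hermite polynomial of the observed coordinate therefore gives an unbiased estimate of any joint moment. In degree at most 19, these estimates have variance at most $N^C$. By Chebyshev's inequality, $N^{O(1)}$ samples supply input (a) of Lemma 4.3 with probability $1-1/N$.

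We also use $d_{TV}(\mathcal N(z,I),\mathcal N(\widehat z,I))\le\|z-\widehat z\|/2$. By convexity, a coupling of two noiseless outputs bounds the TV distance between their noisy versions.

**Proof of Theorem 4.2.** Let $\bar x=(1,x)$. Draw $n_0=\lceil(k+1)/\varepsilon\rceil$ prompts, and set

$$\Lambda=\sum_{i\le n_0}\bar x_i\bar x_i^T,\qquad \mathcal E=\{x:\bar x\bar x^T\preceq\Lambda\}.$$

The leverage scores of any $n_0+1$ vectors in $\mathbb R^{k+1}$ sum to at most $k+1$. A vector with score at most $1/2$ lies in the set $\mathcal E$ formed from the others. By exchangeability, the expected mass outside $\mathcal E$ is at most $2\varepsilon$.

On $\mathcal E$, the vector $x'=(\Lambda^+)^{1/2}\bar x$ has norm at most one, and $Wx+b=W'x'$ for $W'=(b,W)\Lambda^{1/2}$. Moreover, $\mathbb E\|W'\|_F^2\le n_0R^2$. So with probability $1-O(\varepsilon)$, we have both $\mathcal D(\mathcal E)\ge1/2$ and $\|W'\|^2\le n_0R^2/\varepsilon$.

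Apply Lemma 4.3 to the input $(1,x')$ conditioned on $\mathcal E$, with zero bias and $\rho=N=\mathrm{poly}(k,d,R,1/\varepsilon)$. Conditional samples are obtained by rejection, with a polynomial cap on the number of draws. Routine (b) is evaluated on a fresh prompt.

The sampler returns $G((1,x'),g)+\xi$. Its expected error is $O(\varepsilon+1/N)$, and rescaling $\varepsilon$ finishes the proof. $\square$

**Proof of Corollary 4.4.** Run the algorithm with accuracy $c\varepsilon\kappa$ and $N\ge5/(\varepsilon\kappa)$. With probability $1-\varepsilon$ it succeeds and $\mathcal D(\mathcal E)\ge1-\kappa/2$. After conditioning on $\mathcal E$, the probabilities in the hypothesis are at least $\kappa/2>\tau$. So every real neuron is a block by itself.

The case $O_{rr}=-1$ would force $\mathbb Eh_r\le N^{-2}$, whereas $\mathbb Eh_r\ge\pi_r^2/4\ge\kappa^2/16$. Thus $O=I$. By Lemma A.3, each real column $A_r$ is within negligible distance of column $r$ of $\widehat A$. $\square$

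**Proof of Theorem 4.6.** Put $z_0=x$ and $z_\ell=A_\ell h_\ell$. We apply Lemma 4.3 to layer $\ell$ with $x'=z_{\ell-1}$ and $W'=W_\ell A_{\ell-1}^+$, where $A_0=I$. Input (a) comes from two consecutive images, or from $(x,y_1)$ when $\ell=1$. For $\ell=1$, routine (b) uses the observed prompt. For later layers its input is hidden.

*(i)* For $\ell\ge2$, take $\rho=1/2$. Given $w=(w_0,w')\in\mathcal W$, put $s=(1-\|w'\|^2)^{1/2}$. Draw a fresh image $y=z_{\ell-1}+\xi$ and an independent $\gamma\sim\mathcal N(0,1)$, and return

$$\mathbf 1[w_0+w'\cdot y+s\gamma>0]\;\big(1,\ y-\gamma w'/s\big).$$

The variable $w'\cdot\xi+s\gamma$ is standard Gaussian. It is uncorrelated with the centered Gaussian vector $\xi-\gamma w'/s$, and hence independent of it. The returned vector therefore has exactly the mean required in (b).

Use one value $N=\mathrm{poly}(d,L,R,1/\varepsilon)$ for all layers. They all succeed with probability $1-2L/N$. Let $P_\ell$ be the law of $(x,y_1,\dots,y_L)$ when the first $\ell$ layers are true and the rest are learned.

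Couple $P_\ell$ and $P_{\ell-1}$ identically before layer $\ell$, and by Lemma 4.3 at layer $\ell$. The two noiseless images at that layer differ by a vector $D$ with $\mathbb E\|D\|\le1/N$. Given this pair, the two laws of $y_\ell$ differ by at most $\|D\|/2$.

Each coordinate of the next learned layer has the form $Z\,\mathbf 1[Z>\theta]$, with $Z$ a Gaussian of unit variance. Changing the input by $D$ moves the mean of $Z$ by at most $\|D\|/2$ and $\theta$ by at most $\|D\|$. The output law of that layer thus changes by at most $d\|D\|$ in TV. Later layers cannot increase this distance.

Hence $d_{TV}(P_\ell,P_{\ell-1})\le(d+1)/N$, and the total expected error is $O(Ld/N)$.

*(ii)* Take $\rho=R^2$. Use the parameter $N_\ell$ at layer $\ell$, where $N_L=\mathrm{poly}(d,L,R,1/\varepsilon)$ and $N_{\ell-1}=N_\ell^{C_2}$ for a large constant $C_2$. Define $\widehat z_0=x$ and $\widehat z_\ell=G_\ell((1,\widehat z_{\ell-1}),g_\ell)$, using the seeds from Lemma 4.3. These seeds are independent across layers. We show by induction that

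$$\big(\mathbb E\|z_\ell-\widehat z_\ell\|^2\big)^{1/2}\le2/N_\ell.$$

For routine (b), feed a fresh prompt through the layers already learned, and return $\Phi(w\cdot\widehat x)\widehat x$ with $\widehat x=(1,\widehat z_{\ell-1})$. Its bias is at most $N_\ell^C/N_{\ell-1}\le N_\ell^{-C_1}$, so the lemma applies.

Replacing $z_{\ell-1}$ by $\widehat z_{\ell-1}$ inside $G_\ell$, with the same seed, changes some gate with probability at most $N_\ell^C/N_{\ell-1}$. By Cauchy–Schwarz, it changes the output by at most $N_\ell^CN_{\ell-1}^{-1/2}\le N_\ell^{-2}$ in mean square. This completes the induction.

After the image noise is added, the expected TV error, including the failure probabilities, is $O(L/N_L)$. The cost is $N_1^{O(1)}=(2dR/\varepsilon)^{2^{O(L)}}$. $\square$

## C Proof of Proposition 4.5

Let $x$ be uniform on $\{0,1\}^k$. Let $s=\sum_{i\in T}x_i$ for an unknown set $T$, and $\chi(x)=(-1)^s$. We are given labels $Y\in\{\pm1\}$ with $\mathbb E[Y\mid x]=\gamma\chi(x)$, for a constant $\gamma>0$.

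Let $f$ equal $(-1)^j$ on $[j-\frac14,j+\frac14]$ for $0\le j\le k$, be linear between these intervals, and be constant beyond them. Then

$$f(s)=c_0+\sum_{r=1}^{2k}c_r|s-\theta_r|,\qquad |c_r|=2,$$

where each $\theta_r$ is at distance $1/4$ from the integers.

For each $r$, use two neurons with pre-activations $\pm k(s-\theta_r)$ and output weight $c_r/k^2$. This is an instance of (1) with $m=4k$ and $R=\mathrm{poly}(k)$. Every pre-activation has magnitude at least $k/4$. So, up to TV distance $e^{-\Omega(k^2)}$, the output given $x$ has density $p_{\chi(x)}$, where $p_\pm$ is the density of

$$\mathcal N\big((\pm1-c_0)/k,\ 1+8k^{-3}\big).$$

We convert labels to such outputs by the device of [17]. The function

$$\frac{p_++p_-}{2}+Y\,\frac{p_+-p_-}{2\gamma}$$

has conditional mean $p_{\chi(x)}$. It is nonnegative on $|y+c_0/k|\le\gamma k$, and its integral there is $1-e^{-\Omega(k^2)}$ for both values of $Y$. Rejection sampling from its normalized restriction therefore turns parity examples into samples from (1), up to exponentially small error.

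Run the learner with $\varepsilon=k^{-3}$. With probability $1-O(1/k)$, its sampler has conditional TV error at most $k^{-3/2}$ on all but a $k^{-1/2}$ fraction of prompts.

Under $p_\pm$, the event $y>-c_0/k$ has probability $\frac12\pm\Theta(1/k)$. Repeated sampling therefore determines $\chi(x)$ on all of the good prompts. Finally, $\chi(e_i)=\chi(x)\chi(x\oplus e_i)$, so a majority vote over random $x$ recovers $T$. $\square$
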